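# Lower Bound for the L₂ Error of Zero- and Sign-Preserving Sparse Approximation of Random Data

Claude

*Autonomous unpublished manuscript*

**Abstract.** Liu, Yan, Shi and Chen approximate a matrix by rounding its entries independently, without filling in a zero or changing a sign. We bound how much any method with these two properties can gain on random non-negative data. Let the data be an $n\times n$ matrix of independent Bernoulli($\rho$) entries, with $\rho n\ge\log n$ and $n\ll N\ll\rho n^2$. With high probability, every non-negative matrix with at most $N$ non-zero entries, all inside the support of the data, has $L_2$ error at least $(\sqrt{4-3\rho}-o(1))\,\rho n^{3/2}/\sqrt N$. Independent sampling attains the constant 2 once $N\gg n\log^4n$, so its leading constant is then optimal as $\rho\to0$. For fixed $\rho$ and suitable sizes we construct binary approximations with constant $2-\Omega(\rho)$. The lower bound rests on a norm inequality for sparse non-negative random matrices with arbitrarily dependent entries.

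**Keywords:** Sampling, Matrix Approximation, Lower Bound, Random Matrix, Alon–Boppana Bound.

## 1 Introduction

The time and storage spent on a large matrix grow with its number of non-zero entries, so the matrix is often sparsified first. Achlioptas and McSherry (2001) [2] and Arora et al. (2006) [4] did this by independent sampling and bounded the error in the $L_2$ (spectral) norm. Liu et al. (2008) [12] gave a one-pass method with binary output, and stressed that it keeps zeros and signs. The analysis of independent sampling has since been sharpened by Bandeira and van Handel (2016) [6] and Brailovskaya and van Handel (2024) [7]. We ask whether a method that sees the whole matrix, and optimizes positions and weights jointly, can do better.

Achlioptas et al. (2013) [1] found distributions that are near-optimal for independent sampling. Braverman et al. (2021) [8] proved a worst-case lower bound on the sparsity of any approximation. Neither determines a leading constant.

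Sharp constants come from the Alon–Boppana theorem [13], which forces a non-trivial eigenvalue of about $2\sqrt d$ in a large graph of degree $d$. Srivastava and Trevisan (2018) [16] extended it to weighted graphs of large girth. Closest to our result, Chen et al. (2022) [9] treated doubly stochastic matrices, and all weighted subgraphs of constant average degree in a random $\log n$-regular graph.

These arguments need a small degree, and for large degrees the conclusion is false. Projective geometries have degree $d\ge\sqrt n$ and non-trivial singular values at most $\sqrt d$. They halve the error of independent sampling and meet the elementary bound given by the Frobenius norm. A lower bound for all budgets must therefore show that random data contain no comparable structure.

From another direction, Augeri (2024) [5] showed that spectral deviations of sparse Wigner matrices with $N$ entries, at probability $e^{-O(N)}$, are governed by quadratic vector equations. This scale does not suffice for a union bound here, since the data have $e^{\omega(N)}$ subsets of $N$ entries.

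The objective of this paper is a lower bound for non-negative data with independent entries. It covers every budget that is large compared with the dimension and small compared with the number of non-zero data entries.

## 2 Method and Analysis

Matrices have size $m\times n$, where $n\to\infty$ and $m=\Theta(n)$. We write $|\cdot|_q$ for the entrywise $\ell_q$ norm, $\circ$ for the entrywise product and $J$ for an all-ones matrix. "With high probability" means with probability tending to one. For a budget $N$, put $d=N/n$ and $p=N/n^2$.

### 2.1 Sampling Method and Its Lower Bound

The data matrix $D$ has independent entries in $[0,1]$. Each is non-zero with probability at most $\rho=\rho(n)\le1$. With $\mu=E|D|_1$, we assume

$$\mu=\Omega(\rho mn),\qquad \rho n\ge\log n,\qquad N/n\to\infty,\qquad c:=\mu/N\to\infty. \tag{1}$$

The method of [12] independently sets $\widetilde D_{ij}=c$ with probability $D_{ij}/c$, and $\widetilde D_{ij}=0$ otherwise. Call $\widehat D$ *admissible* if it is non-negative and vanishes wherever $D$ does. Its weights are otherwise arbitrary. The benchmark error is

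$$\epsilon_0=c\left(\sqrt{N/m}+\sqrt{N/n}\right).$$

**Theorem 1.** *Assume (1).*

*(a) With high probability, every admissible $\widehat D$ with at most $N$ non-zero entries satisfies*
$$\|D-\widehat D\|_2\ge\left(\sqrt{1-\rho}-o(1)\right)\epsilon_0 .$$
*If $m=n$, then $\sqrt{1-\rho}$ can be replaced by $\sqrt{1-3\rho/4}$.*

*(b) Suppose that $ED$ has equal row sums and equal column sums, and that $d/\log^4n\to\infty$. With high probability, $\widetilde D$ has $(1+o(1))N$ non-zero entries and error at most $(1+o(1))\epsilon_0$.*

*(c) There is an absolute constant $\gamma>0$ with the following property. Fix $\rho\in(0,1]$, and let $D$ be square with Bernoulli($\rho$) entries. Along a sequence of pairs $(n,N)$ satisfying (1), with high probability some admissible $\{0,c\}$-matrix has $(1+o(1))N$ non-zero entries and error at most $(1-\gamma\rho)\epsilon_0$.*

Part (b) is a direct application of [7] and is included for comparison. Replacing $N$ by $(1+o(1))N$ changes $\epsilon_0$ by a factor $1+o(1)$. So under the conditions of (b), the method of [12] is asymptotically optimal among admissible approximations whenever $\rho\to0$.

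### 2.2 Motivation and Analysis

Suppose that good approximations often exist. Choosing one for each data set gives a random matrix about whose dependence structure we know nothing. We show that, after $o(N)$ bits are revealed, its resolvent obeys the same equation as that of a Gaussian model. So few bits cannot locate the zeros of the data. Much variance therefore remains, and the equation turns this variance into a large norm.

Until the end of the proof of Theorem 2, we work in the following setting.

**(S)** We have $p\to0$ and $d\ge n^\alpha$ for a fixed $\alpha>0$. The matrix $L$ is deterministic, with $\|L\|_F=O(d)$. The non-negative random matrix $Y$ is defined on a finite probability space. Every outcome has at most $N$ non-zero entries and satisfies $\|Y-L\|_2\le\lambda\sqrt d$, where $\lambda$ is a constant.

By the triangle and Hölder inequalities,

$$\|Y\|_F=O(N^{1/2}),\qquad |Y|_{4/3}=O(N^{3/4}),\qquad |Y|_1=O(N). \tag{2}$$

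As in [12], we pass to symmetric matrices. Write

$$B^\sharp=\begin{bmatrix}0&B\\B^T&0\end{bmatrix},\qquad A=\frac{(Y-L)^\sharp}{\sqrt d},\qquad \ell=\log\frac1p,\qquad t=d^{-1/4}.$$

Then $\|A\|_2\le\lambda$, and $\ell^j(\sqrt p+t)\to0$ for every fixed $j$. Let $\#\zeta$ denote the number of values of a random variable $\zeta$. Call $\zeta$ *cheap* if $\log\#\zeta=O(N/\ell)$.

The first lemma reconstructs corrected powers of $A$ from a small sample of $Y$. Such samples are in the spirit of Maurey's empirical method and of the fingerprints in the container method [14].

**Lemma 1.** *Fix $k\ge1$. Let $T,P_1,Q_1,\dots,P_k,Q_k$ be random matrices of $L_2$ norm $O(1)$ such that*
$$|A^{l-1}-P_l|_\infty\le t,\qquad |A^{k-l}T-Q_l|_\infty\le t\qquad(1\le l\le k).$$
*Put $F=A^kT-\sum_lP_lAQ_l$. There are a cheap $\zeta$ and a matrix $\widehat F$, determined by $\zeta$, $T$ and the $P_l,Q_l$, such that $|F-\widehat F|_4^4=o(n/d)$ uniformly over outcomes.*

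*Proof:* Fix an outcome and let $\theta=\ell^{-2}$. Treat all entries $y$ of $Y^\sharp$ independently, ignoring symmetry. Replace $y$ by $y/q$ with probability $q=\min\{1,\theta(1+y)\}$, and by 0 otherwise. Then round the result, randomly and without bias, to a neighbouring multiple of $p$.

Let $Y_1,\dots,Y_k$ be independent matrices produced in this way. Put $A_l=(Y_l-L^\sharp)/\sqrt d$ and $\Delta_l=A_l-A$. An entry $y$ changes by at most $\sqrt y/\theta+p$. So $\Delta_l$ has independent centred entries, and entrywise

$$\Delta_l\circ\Delta_l\le W:=2\theta^{-2}(Y^\sharp+pJ)/d .$$

Since $Y^\sharp=L^\sharp+\sqrt d\,A$, we can split

$$W=W'+W'',\qquad \|W'\|_F=O(\theta^{-2}),\qquad \|W''\|_2=O(\theta^{-2}d^{-1/2}). \tag{3}$$

Define $\widehat F=A_1\cdots A_kT-\sum_lP_lA_lQ_l$. Then $\widehat F-F$ is a sum of $O(1)$ terms

$$X=R_0\Delta_{l_1}R_1\cdots\Delta_{l_r}R_r,\qquad r\ge1,$$

with distinct $l_1,\dots,l_r$ and fixed matrices $R_i$ of $L_2$ norm $O(1)$. The terms linear in $\Delta_l$ alone combine into

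$$(A^{l-1}-P_l)\Delta_lA^{k-l}T+P_l\Delta_l(A^{k-l}T-Q_l).$$

So when $r=1$ we may assume that $|R_0|_\infty\le t$ or $|R_1|_\infty\le t$.

For independent centred $x_a$ with $x_a^2\le w_a$, and Euclidean vectors $h_a$, expanding the fourth power gives

$$E\Big\|\sum_ax_ah_a\Big\|^4\le3\Big(\sum_aw_a\|h_a\|^2\Big)^2 .$$

The right side is three times the fourth power of the norm of the concatenated vector $(\sqrt{w_a}h_a)_a$. The inequality can thus be applied to each entry of $X$ for $\Delta_{l_1},\dots,\Delta_{l_r}$ in turn. With $S_i=R_i\circ R_i$, this gives

$$E|X|_4^4\le3^r\,\|S_0WS_1\cdots WS_r\|_F^2 .$$

The row and column sums of $S_i$ are $O(1)$, so $\|S_i\|_2=O(1)$. Also $\|S_i\|_F=O(\sqrt n\,|R_i|_\infty)$. Expand the product by (3):

- A term containing $W'$ has Frobenius norm $O(\theta^{-2k})$.
- The remaining term has Frobenius norm $O(\theta^{-2k}\sqrt n/d)$ if $r\ge2$, and $O(\theta^{-2}t\sqrt{n/d})$ if $r=1$.

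All of these are $O\big(\theta^{-2k}(\sqrt p+t)\sqrt{n/d}\big)=o(\sqrt{n/d})$. Hence $E|\widehat F-F|_4^4=o(n/d)$.

By (2), each $Y_l$ has on average $O(\theta N)$ non-zero entries and entry sum $O(N)$. By Markov's inequality, one realization meets all these bounds up to a constant factor. Let $\zeta=(Y_1,\dots,Y_k)$ be that realization. Each $Y_l/p$ is a non-negative integer matrix with entry sum $O(n^2)$, so the number of possibilities for it is at most

$$\sum_{j\le O(\theta N)}\binom{(m+n)^2}{j}\binom{O(n^2)}{j}=e^{O(\theta N\log(1/\theta p))}=e^{O(N/\ell)}.\qquad\square$$

Next we derive an approximate matrix Dyson equation. This equation is known for Gaussian matrices and for matrices with decaying correlations [3]. Here conditioning replaces such assumptions. The conditioning variable is chosen by the energy increment argument familiar from regularity lemmas [10].

**Lemma 2.** *Fix $z>\lambda$ and let $G=(zI-A)^{-1}$. There is a random variable $\xi$ with $\log\#\xi=o(N)$ for which the following holds. Put*
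$$M=E[A\mid\xi],\qquad Z=A-M,\qquad \bar G=E[G\mid\xi],\qquad \eta(H)=E[ZHZ\mid\xi].$$
*Then $E\|zI-M-\bar G^{-1}-\eta(\bar G)\|_F^2=o(n)$.*

*Proof:* The quantity

$$\Phi(\xi)=\frac1nE\left(\|E[A\mid\xi]\|_F^2+\|E[G\mid\xi]\|_F^2\right)$$

is $O(1)$. Choose $\xi$ to maximize $\Phi(\xi)-(\sqrt\ell/N)\log\#\xi$. Then $\log\#\xi=O(N/\sqrt\ell)$, and adjoining a cheap variable to $\xi$ raises $\Phi$ by $O(\ell^{-1/2})$. By Pythagoras' theorem, any such refinement $\xi'$ satisfies

$$E\|E[Z\mid\xi']\|_F^2+E\|E[G\mid\xi']-\bar G\|_F^2=o(n). \tag{4}$$

Let $K=E[ZG\mid\xi]-\eta(\bar G)\bar G$. Conditioning the identity $(zI-A)G=I$ on $\xi$ gives

$$zI-M-\bar G^{-1}-\eta(\bar G)=K\bar G^{-1}.$$

As $\|\bar G^{-1}\|_2\le z+\lambda$, it is enough to show that $E\|K\|_F^2=o(n)$. The matrix $T=K^T$ is a function of $\xi$ and has $L_2$ norm $O(1)$. Since $E[Z\mid\xi]=0$,

$$E\|K\|_F^2=E\operatorname{tr}\left[Z(G-\bar GA\bar G)T\right]. \tag{5}$$

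Fix $k_0$. Let $\xi'$ consist of $\xi$ and the matrices $A^j$ and $A^jT$ for $0\le j<k_0$, with entries rounded to the nearest multiple of $t$. Each rounded matrix has $O(n/t^2)$ non-zero entries, and so has $e^{O(n\sqrt d\log n)}$ possible values. The added variable is cheap because $d\ge n^\alpha$.

For $1\le k\le k_0$, the matrices $P_l=E[A^{l-1}\mid\xi']$ and $Q_l=E[A^{k-l}\mid\xi']\,T$ satisfy the hypotheses of Lemma 1. Let $F_k$ be the corresponding matrix $F$. Adjoin the $k_0$ variables $\zeta$ to $\xi'$ to obtain $\xi''$, and put $F_k''=E[F_k\mid\xi'']$. Since $\widehat F_k$ is a function of $\xi''$, convexity gives $|F_k-F_k''|_4=o((n/d)^{1/4})$. By (2) and Hölder's inequality,

$$|\operatorname{tr}Z(F_k-F_k'')|\le O(N^{3/4}d^{-1/2})\cdot o\big((n/d)^{1/4}\big)=o(n).$$

Moreover $\|F_k''\|_2=O(1)$, so (4) gives

$$E\operatorname{tr}ZF_k''=E\operatorname{tr}\big(E[Z\mid\xi'']F_k''\big)=o(n).$$

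Thus $E\operatorname{tr}ZF_k=o(n)$. For $F_0=T$ this expectation is zero.

Let $G'=E[G\mid\xi']$. The expansion $G=\sum_kz^{-k-1}A^k$ shows that

$$\Big\|(G-G'AG')T-\sum_{k=0}^{k_0}z^{-k-1}F_k\Big\|_2=O(\tau),\qquad \tau=\sum_{k>k_0}(k+1)(\lambda/z)^k .$$

By (4), replacing $\bar G$ by $G'$ in $\bar GA\bar G$ changes (5) by $o(n)$. Hence $\limsup_nE\|K\|_F^2/n=O(\tau)$. Neither $K$ nor the implied constant depends on $k_0$, so we may let $k_0\to\infty$. $\square$

We extract a norm bound from the equation by two trace inequalities, which hold for every covariance structure.

**Lemma 3.** *Let $Z$ be a bounded random symmetric matrix. Put $\eta(H)=E[ZHZ]$, $\Theta=\eta(I)$ and $\Lambda(H)=H^{-1}+\eta(H)$. For all positive definite $H$ and $H'$,*
$$\operatorname{tr}\Theta\Lambda(H)\ge2\operatorname{tr}\Theta^{3/2},\qquad \operatorname{tr}\Lambda(H)\Lambda(H')\ge4\operatorname{tr}\Theta .$$

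*Proof:* We use $\|P\|_F^2+\|Q\|_F^2\ge2\operatorname{tr}P^TQ$ repeatedly. First,

$$\operatorname{tr}\Theta\Lambda(H)=E\|H^{-1/2}Z\|_F^2+E\|H^{1/2}Z\Theta^{1/2}\|_F^2\ge2\operatorname{tr}\Theta^{3/2}.$$

In the same way,

$$\operatorname{tr}H^{-1}\eta(H')+\operatorname{tr}\eta(H)H'^{-1}=E\|H^{-1/2}ZH'^{1/2}\|_F^2+E\|H^{1/2}ZH'^{-1/2}\|_F^2\ge2\operatorname{tr}\Theta. \tag{6}$$

Two terms of $\operatorname{tr}\Lambda(H)\Lambda(H')$ remain. If $R$ is symmetric and $\left[\begin{smallmatrix}P&R\\R&Q\end{smallmatrix}\right]\succeq0$, then $\left[\begin{smallmatrix}Q&-R\\-R&P\end{smallmatrix}\right]\succeq0$ too. The trace of their product is non-negative, so $\operatorname{tr}PQ\ge\operatorname{tr}R^2$.

Let $C$ be the geometric mean of $H$ and $H'$, that is, the positive definite solution of $CH^{-1}C=H'$. By Schur complements,

$$\begin{bmatrix}H&C\\C&H'\end{bmatrix}\succeq0,\qquad\begin{bmatrix}H^{-1}&C^{-1}\\C^{-1}&H'^{-1}\end{bmatrix}\succeq0 .$$

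The first matrix stays positive semidefinite when $\eta$ is applied to each block. Therefore

$$\operatorname{tr}H^{-1}H'^{-1}+\operatorname{tr}\eta(H)\eta(H')\ge\operatorname{tr}C^{-2}+\operatorname{tr}\eta(C)^2\ge2\operatorname{tr}C^{-1}\eta(C)\ge2\operatorname{tr}\Theta,$$

where the last step is (6) with $H=H'=C$. Adding (6) completes the proof. $\square$

We can now state the bound for random matrices with dependent entries.

**Theorem 2.** *Under (S) there is a random variable $\xi$, on the same probability space as $Y$ and with $\log\#\xi=o(N)$, such that $V=E\|Y-E[Y\mid\xi]\|_F^2$ satisfies*

$$\lambda\sqrt d\ge\sqrt{V/m}+\sqrt{V/n}-o(\sqrt d), \tag{7}$$

$$\frac{m+n}2\,\lambda^2d\ge E\|Y\|_F^2+3V-o(N). \tag{8}$$

*Proof:* Fix $z>\lambda$, take $\xi$ from Lemma 2, and apply Lemma 3 conditionally on $\xi$. We have $\Lambda(\bar G)=zI-M$ up to an error whose mean squared Frobenius norm is $o(n)$.

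The matrix $\Theta$ has two diagonal blocks, each of expected trace $v=V/d$, and is zero elsewhere. In particular $\operatorname{tr}\Theta M=0$. The first inequality of Lemma 3 and Jensen's inequality give

$$2zv+o(n)\ge2E\operatorname{tr}\Theta^{3/2}\ge2v^{3/2}(m^{-1/2}+n^{-1/2}).$$

Dividing by $2v$ gives (7) with $z$ in place of $\lambda$. Along a subsequence with $v=o(n)$, that inequality is trivial.

Conjugation by $\Sigma=\operatorname{diag}(I_m,-I_n)$ changes the signs of $M$ and $Z$. So $\Lambda(\Sigma\bar G\Sigma)=zI+M$ up to an error of the same size. The second inequality of Lemma 3 gives

$$(m+n)z^2-E\|M\|_F^2\ge4E\|Z\|_F^2-o(n).$$

Here $E\|Z\|_F^2=2V/d$. Since $\|L\|_F=o(\sqrt N)$, we also have

$$E\|M\|_F^2+E\|Z\|_F^2=2E\|Y\|_F^2/d+o(n).$$

This gives (8) with $z$ in place of $\lambda$. Finally, let $z$ decrease to $\lambda$ sufficiently slowly with $n$. $\square$

The proof of Theorem 1 also uses three published results.

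**(F1)** [6] Let a matrix have independent centred entries bounded by 1, whose variances sum to at most $\sigma^2$ in every row and column. With high probability its $L_2$ norm is $O(\sigma+\sqrt{\log n})$.

**(F2)** (Sidorenko's inequality for trees [15]) Let $W\ge0$ be an $m\times n$ matrix, and take a tree with $k$ edges. Map its $j$ vertices of one colour to rows and its other vertices to columns. Weight each map by the product of the entries of $W$ on the edges. The total weight is at least $m^jn^{k+1-j}(|W|_1/mn)^k$.

**(F3)** ([7, Sect. 2.3] with Lehner's formula [11]) Let $B$ consist of independent blocks of a fixed size, and put $Z=(B-EB)^\sharp$. Suppose that $|Z|_\infty=O(d^{-1/2})$, $\|EZ^2\|_2=O(1)$ and $d/\log^4n\to\infty$. With high probability,
$$\|B\|_2\le\inf_{H\succ0}\lambda_{\max}\left(H^{-1}+EB^\sharp+E[ZHZ]\right)+o(1).$$

*Proof of Theorem 1(a):* Put $L=ED/c$. Then $|L|_1=N$ and $|L|_\infty=O(p)$, so $\|L\|_F=O(d)$. Also $p\to0$. By (F1), with high probability

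$$\|D/c-L\|_2=O(\sqrt{\rho n}/c)=O(\sqrt{d/c})=o(\sqrt d). \tag{9}$$

Fix constants $\lambda$ and $\delta_0>0$. Let $\mathcal E$ be the event that some admissible $Y$ with at most $N$ non-zero entries has $\|Y-L\|_2\le\lambda\sqrt d$. By (9), it suffices to show that along any subsequence with $P(\mathcal E)\ge\delta_0$,

$$\lambda\sqrt d\ge\big(\sqrt{1-\rho}-o(1)\big)\big(\sqrt{N/m}+\sqrt{N/n}\big),\qquad\text{and}\quad\lambda^2\ge4-3\rho-o(1)\ \text{ if }m=n. \tag{10}$$

Any such $Y$ satisfies $\|Y\|_F^2=O(N)$ and

$$|Y|_1\ge N-\lambda\sqrt{mnd}=(1-o(1))N. \tag{11}$$

After passing to a further subsequence, one of two cases holds.

*Case 1: $d\ge n^\alpha$ for a fixed $\alpha>0$.* The event $\mathcal E$ depends only on the support of $D$. Condition on $\mathcal E$, and choose $Y$ as a function of the support. This is setting (S), so Theorem 2 supplies $\xi$.

Let $\pi_{ij}=P(D_{ij}\ne0\mid\mathcal E,\xi)$, and let $\rho_{ij}\le\rho$ be the unconditional probability. Given $\mathcal E$ and $\xi=x$, the law of the support has relative entropy $-\log P(\mathcal E,\xi=x)$ with respect to the original product law. Its average over $x$ is at most $\log(\#\xi/\delta_0)$. Superadditivity of relative entropy and Pinsker's inequality give

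$$2E\sum_{i,j}(\pi_{ij}-\rho_{ij})^2\le\log(\#\xi/\delta_0)=o(N).$$

So if $\delta\to0$ slowly enough, the set $\mathcal B=\{(i,j):\pi_{ij}>\rho+\delta\}$ has expected size $o(N)$. By Cauchy's inequality, $E\sum_{\mathcal B}Y_{ij}=o(N)$. As $Y$ has at most $N$ non-zero entries, (11) then implies

$$E\sum_{(i,j)\notin\mathcal B}Y_{ij}^2\ge(1-o(1))N .$$

Admissibility gives $E[Y_{ij}\mid\xi]^2\le\pi_{ij}E[Y_{ij}^2\mid\xi]$. Hence $V\ge(1-\rho-o(1))N$ and $E\|Y\|_F^2\ge(1-o(1))N$. Substituting into (7) and (8) proves (10).

*Case 2: $d=n^{o(1)}$.* Here the classical trace method suffices (compare [9]). Let $W_{ij}=Y_{ij}^2$ if $Y_{ij}\le d^{1/4}$, and $W_{ij}=0$ otherwise. The discarded entries of $Y$ sum to at most $\|Y\|_F^2/d^{1/4}=o(N)$. So (11) and Cauchy's inequality give $|W|_1\ge(1-o(1))N$. Each row and column of $Y$ has length at most $\lambda\sqrt d+O(p\sqrt n)$, so the row and column sums of $W$ are $O(d)$.

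Fix $k$. Since $Y\ge0$, the trace of $(YY^T)^k$ is at least the total $W$-weight of injective maps of rooted plane trees with $k$ edges, the root going to a row. Non-injective maps have total weight $O(nd^{k-1/2})$. Indeed, a vertex forced onto an earlier one contributes a factor at most $\sqrt d$ in place of $O(d)$.

The number of such trees with $j$ vertices at even depth is the Narayana number $\frac1k\binom kj\binom k{j-1}\ge k^{-2}\binom kj^2$. So (F2) and Cauchy's inequality give

$$\frac1n\operatorname{tr}(YY^T)^k\ge\frac{1-o(1)}{k^3}\left((\sqrt m+\sqrt n)^k-n^{k/2}\right)^2\left(\frac N{mn}\right)^k .$$

On the other hand, the triangle inequality for the Schatten $2k$-norm gives

$$\left(\tfrac1n\operatorname{tr}(YY^T)^k\right)^{1/2k}\le\lambda\sqrt d+n^{-1/2k}\|L\|_F=(\lambda+o(1))\sqrt d .$$

Letting $n\to\infty$ and then $k\to\infty$ proves (10), even with $\rho$ replaced by 0. $\square$

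*Proof of Theorem 1(b):* By Chernoff's bound, with high probability all row and column sums of $D$ are $1+o(1)$ times their means, and $\widetilde D$ has $(1+o(1))N$ non-zero entries. Condition on such a $D$, and let $B=(\widetilde D-D)/(c\sqrt d)$. Its variances sum to at most $n/m+o(1)$ in each row and $1+o(1)$ in each column. Applying (F3) with $H=\operatorname{diag}(I_m,\sqrt{m/n}\,I_n)$ gives $\|B\|_2\le1+\sqrt{n/m}+o(1)$. $\square$

For part (c), a projective geometry selects blocks of the data, and we keep a nearly regular pattern inside each block.

*Proof of Theorem 1(c):* Let $U$ be the $u\times u$ point–hyperplane incidence matrix of a projective space of dimension at least 2 over $\mathbb F_q$, where $q\to\infty$. Its row and column sums equal a number $w$ with $\sqrt u\le w=o(u)$. If two hyperplanes share $w'$ points, then $U_0=U-(w/u)J$ satisfies

$$U_0U_0^T=(w-w')(I-J/u).$$

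So the non-zero singular values of $U_0$ are equal, and are at most $\sqrt w$.

Let $k=\lceil C_0/\rho\rceil$ for a large absolute constant $C_0$, and let $n=ku$. Cut $D$ into $k\times k$ blocks $D^{ab}$. Where $U_{ab}=1$, consider the binary matrices $X^{ab}\le D^{ab}$ with row and column sums at most 2. Among those with the most ones, choose one uniformly and independently. Elsewhere put $X^{ab}=0$. The approximation is $cX$.

The law of a selected block is invariant under row permutations, column permutations and transposition. Let $r$ and $v$ be the mean and variance of one of its row sums, and put $j=\lceil k/100\rceil$.

If the block has at most $2k-2j$ ones, then some $j$ rows and $j$ columns have sums at most 1. By maximality, $D^{ab}$ has at most $j$ ones in their intersection. By Chernoff's bound this has probability at most $4^ke^{-\rho j^2/8}\le0.01$. So, for large $C_0$,

$$1.95\le r\le2,\qquad v\le2(2-r)\le0.1 .$$

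Take $N=rwn$, so that $d=rw$. Then (1) holds, and with high probability $X$ has $(1+o(1))N$ ones. Put $\Pi=J_k/k$ and $B=(X-L)/\sqrt d$, where $L=ED/c$. Then $EB=\sqrt{r/w}\;U_0\otimes\Pi$ has $L_2$ norm at most $\sqrt2$. We apply (F3) with

$$H^{-1}=I_{2u}\otimes(I_k+0.7\,\Pi)-EB^\sharp\succ0 .$$

Since $1.7/(1.7^2-2)<2$, the diagonal $k\times k$ blocks of $H$ are $\preceq I_k+\Pi$. The upper right $n\times n$ corner of $H$ is a bounded multiple of $EB$, so its entries are $O(w^{-1/2})$. Each block row of $E[ZHZ]$ therefore has at most $w$ non-zero off-diagonal blocks, each of norm $O(w^{-3/2})$. Their total contribution to the norm is $o(1)$.

Write $X_0=X^{ab}-r\Pi$ for a centred selected block. By the symmetries above, every diagonal block of $E[ZHZ]$ is at most

$$r^{-1}E[X_0(I_k+\Pi)X_0^T]=\beta_1\Pi+\beta_2(I_k-\Pi)$$

for some $\beta_1,\beta_2\ge0$. We have $E\|\Pi X_0\|_F^2=E\|X_0\Pi\|_F^2=v$ and $E\|X_0\|_F^2=rk-r^2$. Taking traces against $\Pi$ and $I_k$ gives

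$$\beta_1\le\frac{2v}r\le0.11,\qquad\beta_2\le\frac{k-r+v/r}{k-1}\le1-\frac{0.8}k .$$

Hence $\|B\|_2\le\max\{1.81,\;2-0.8/k\}+o(1)$ with high probability. Since $\epsilon_0=2c\sqrt d$ and $k\le2C_0/\rho$, the claim follows from (9). $\square$

Theorem 1 of [12] bounds the probability of a small error from below. Theorem 2 also gives a bound from above.

**Corollary 1.** *Let $D=J$ be square, and let $c\to\infty$ with $c\le n^{1-\alpha}$ for a fixed $\alpha>0$. For fixed $1\le\lambda<2$,*
$$P\left(\|D-\widetilde D\|_2\le\lambda\sqrt{cn}\right)\le\exp\left[-\left(\frac{4-\lambda^2}3-o(1)\right)\frac{n^2}c\log c\right].$$

*Proof:* Let $\mathcal Y$ be the set of binary $Y$ with $\|J-cY\|_2\le\lambda\sqrt{cn}$. We may assume it is non-empty. Each member has $(1+o(1))n^2/c$ ones; let $N$ be the largest such number. For $Y$ uniform on $\mathcal Y$ and $\pi_{ij}=E[Y_{ij}\mid\xi]$, inequality (8) gives

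$$E\sum_{i,j}\pi_{ij}(1-\pi_{ij})\le\left(\frac{\lambda^2-1}3+o(1)\right)N .$$

The entropy of a Bernoulli($\pi$) variable is at most

$$\pi\log(1/\pi)+\pi\le\pi(1-\pi)\log c+1/c+2\pi .$$

By subadditivity of entropy, $\log|\mathcal Y|\le\left(\frac{\lambda^2-1}3+o(1)\right)N\log c$. The sampling method produces each member with probability at most $c^{-(1-o(1))N}$. $\square$

## 3 Discussion

For data satisfying (1) and the conditions of Theorem 1(b), with $\rho\to0$, the one-pass binary method of [12] has the optimal leading constant among admissible approximations. Further passes, unlimited computation and arbitrary positive weights gain only a factor $1-o(1)$. In graph terms, the Alon–Boppana constant 2 holds for weighted subgraphs of a sparse random bipartite graph, including at degrees where it fails for general graphs.

The requirement that zeros be kept is essential. For square Bernoulli data of fixed density and size $n=u$, the matrix $cU$ with $N=wn$ has error at most $(\frac12+o(1))\epsilon_0$, by (9). At $\rho=1$ this matrix is admissible. So the factor $\sqrt{1-3\rho/4}$ is sharp both at $\rho=1$ and as $\rho\to0$.

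In between, for the sizes in Theorem 1(c), the largest possible relative gain over $\epsilon_0$ is $\Theta(\rho)$. Its exact value for fixed $0<\rho<1$ is not determined here. Negative weights are not covered either, because the splitting (3) uses non-negativity.
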